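# Isospectral random graphs with community structure and different degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Nadakuditi, and Newman showed how to calculate the spectrum of a large random network of high degree in which each vertex carries a $q$-component vector encoding its degree and community membership. We determine how far this calculation can be inverted when the vectors take a finite number $K$ of values. For each fixed $q\ge2$ and large $K$ we construct families of dimension $K-O(K^{1/q})$ whose members have different degree distributions, but the same limiting spectral band and the same limiting outlying eigenvalues. A matching bound shows that the exponent $1/q$ is optimal. Such families are exceptional. For every model with $q=1$, and almost every model with $q\ge2$, the only models with finitely many vectors that share its band are those obtained by splitting its vertex types into balanced subcommunities.

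## I. Introduction

The eigenvalues of a network's adjacency matrix are often read as a summary of its structure. Random graph models support this reading. Communities produce eigenvalues outside the main spectral band [1], and heterogeneous degrees deform the band away from the semicircle [2]. Zhang, Nadakuditi, and Newman [3] treated both effects together in the model of Ball, Karrer, and Newman [4], giving a prescription that leads from the parameters to the spectrum. To interpret a spectrum one must go in the other direction.

Some obstacles to doing so are known. The largest outliers are governed by the eigenvalues of the connection kernel, which different kernels can share [5]. The moments of the band are sums of tree densities [6], so fractionally isomorphic kernels, whose tree densities all agree [7], have the same band. The two-community example of Ref. [3], whose band does not depend on the strength of the communities, is of this kind. Fractionally isomorphic kernels, however, always have the same degree distribution. On the positive side, the limiting spectrum determines the parameters of compound Wishart and signal-plus-noise matrices up to rotations [8]. One might therefore hope that the band and outliers of a network together determine at least its degrees.

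In this paper we show that they do not, and we find the size of the ambiguity. Throughout, networks have finitely many vertex types and are taken in the limit of large size and large degree. With $K$ types and fixed rank $q\ge2$, the spectrum can place as few as $O(K^{1/q})$ constraints on the $K$ proportions that make up the degree distribution (Theorem 1). The band alone always places at least that order of constraints (Theorem 2). For rank one, and for almost all parameters of higher rank, the ambiguity seen in Ref. [3] is the only one, whatever the rank and number of types of the competing model (Theorem 3).

## II. The model

A *model* of rank $q$ with $K$ types consists of distinct nonzero vectors $\mathbf k_1,\dots,\mathbf k_K$ spanning $\mathbb R^q$, with all $\mathbf k_i\cdot\mathbf k_j\ge0$, and positive weights $p_i$ summing to one. Any type given zero weight is discarded.

A network drawn from the model has $n$ vertices, of which $p_in+O(1)$ have type $i$. The elements of its adjacency matrix $\mathbf A$ on and above the diagonal are independent Poisson variables, with mean $c\,\mathbf k_i\cdot\mathbf k_j/n$ for types $i$ and $j$. This is the model of Refs. [3, 4] with the degree scale $c$ factored out. We let $n\to\infty$ with $\log^4n\ll c\le n$.

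The expected degree of type $i$ is asymptotic to $cd_i$, where
$$d_i=\mathbf k_i\cdot\bar{\mathbf k}>0,\qquad \bar{\mathbf k}=\sum_jp_j\mathbf k_j .$$
We call $\sum_ip_i\delta_{d_i}$ the *degree distribution*.

The *band* is the limiting eigenvalue distribution $\rho$ of $\mathbf A/\sqrt c$. Its Stieltjes transform $g$ is given by [3, 6]
$$g=\sum_ip_ig_i,\qquad g_i=\frac1{z-\mathbf k_i\cdot\mathbf h},\qquad \mathbf h=\sum_ip_ig_i\mathbf k_i. \tag{1}$$
For $\operatorname{Im}z>0$ there is a unique solution with all $\operatorname{Im}g_i<0$, and each $g_i$ is the Stieltjes transform of a compactly supported probability measure [9, Theorem 2.1]. Define also
$$\mathbf M(z)=\sum_ip_ig_i(z)\,\mathbf k_i\mathbf k_i^T .$$
We call two models *isospectral* if they have the same $g$ and the same $\mathbf M$. The rest of this section shows that such models also have the same outliers.

Put $\mathbf X=(\mathbf A-\langle\mathbf A\rangle)/\sqrt c$. We use two consequences of Ref. [10] and Ref. [11, Secs. 2 and 5]:

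- With probability tending to one, the spectrum of $\mathbf X$ lies within $o(1)$ of the support of the band.
- For nonreal $z$ and deterministic unit vectors $\mathbf u,\mathbf v$, we have $\mathbf u^T[(z-\mathbf X)^{-1}-\mathbf G]\mathbf v\to0$ in probability. Here $\mathbf G$ is diagonal, with element $g_i(z)$ at vertices of type $i$.

These results apply because $\mathbf X$ is a limit of sums of independent matrices of norm $O(c^{-1/2})$, and the bounds do not depend on the number of summands.

Strictly, they refer to Eq. (1) with the rounded proportions, but rounding is harmless. At real $x\notin\operatorname{supp}\rho$, differentiating (1) gives $-g_i'=g_i^2+\sum_jF_{ij}(-g_j')$, with $F_{ij}=g_i^2\,\mathbf k_i\cdot\mathbf k_j\,p_j\ge0$ and $-g_i'>0$. Thus $F$ has spectral radius below one. By the implicit function theorem, nearby weights have a real analytic decreasing solution near $x$. It has negative imaginary parts just above the axis, so a fixed neighborhood of $x$ remains outside the support.

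Now $\mathbf A/\sqrt c=\mathbf X+\sqrt c\,\mathbf U\mathbf U^T$, where the rows of $\mathbf U$ are the vertex vectors divided by $\sqrt n$. Eigenvalues outside the spectrum of $\mathbf X$ solve
$$\det\bigl[c^{-1/2}\mathbf I-\mathbf U^T(z-\mathbf X)^{-1}\mathbf U\bigr]=0 .$$
By the theorems of Vitali and Hurwitz, those that stay bounded and away from the band converge in probability, with multiplicity, to the zeros of $\det\mathbf M(z)$.

Only the top $q$ eigenvalues are unbounded. Since $\|\mathbf X\|=O(1)$ and the elements of $\mathbf U^T\mathbf X\mathbf U$ have variance $O(1/n)$, they equal $\sqrt c\,\alpha_r+o(1)$. Here the $\alpha_r$ are the eigenvalues of $\sum_ip_i\mathbf k_i\mathbf k_i^T=\lim_{z\to\infty}z\mathbf M(z)$. Isospectral models therefore have the same outliers of $\mathbf A/\sqrt c$, up to $o(1)$. The outlier formula of Ref. [3] involves only $g$ and the $\alpha_r$, so it too gives the same answer for isospectral models.

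## III. Inversion of the spectrum

### A. Spectra on rational curves

Set
$$s=z^{-2},\qquad \mathbf w=\mathbf h/z,\qquad \ell_i=1-\mathbf k_i\cdot\mathbf w,\qquad N=\mathbf w\cdot\mathbf w,$$
with no complex conjugation in the products. Equation (1) becomes
$$\mathbf w=s\sum_i\frac{p_i\mathbf k_i}{\ell_i}, \tag{2}$$
and
$$zg=\sum_i\frac{p_i}{\ell_i}=1+\frac Ns,\qquad z\mathbf M=\sum_i\frac{p_i\mathbf k_i\mathbf k_i^T}{\ell_i}. \tag{3}$$
Near $(s,\mathbf w)=(0,0)$, Eq. (2) has a unique solution, a real power series $\mathbf w=s\bar{\mathbf k}+O(s^2)$. Knowing the band is the same as knowing $N(s)$.

Our strategy is to choose the curve traced by $\mathbf w$ first, which makes (2) linear in the weights. Let $\mathbf w(y)$ be a nonconstant rational curve with $\mathbf w(\infty)=0$, and suppose that
$$\sum_ip_i\mathbf k_i/\ell_i(y)\ \text{ is parallel to }\ \mathbf w(y)\ \text{ for all }y. \tag{4}$$
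Then (2) defines a nonconstant rational function $s(y)$. It vanishes at infinity, because the sum tends to $\bar{\mathbf k}\ne0$. By uniqueness, $\mathbf w(y)$ is the true solution at $s(y)$ for large $y$.

Suppose that other nonnegative weights $p_i'$ satisfy
$$\sum_i(p_i'-p_i)\frac{\Phi(\mathbf k_i)}{\ell_i(y)}\equiv0\quad\text{for all polynomials }\Phi\text{ of degree at most two}. \tag{5}$$
Letting $y\to\infty$ shows that they sum to one and give the same $\bar{\mathbf k}$, hence the same $d_i$. They satisfy (2) with the same $\mathbf w(y)$ and $s(y)$, and they give the same sums in (3). *Thus (4) and (5) imply that the two models are isospectral.*

Condition (5) amounts to a few equations at each zero of the functions $\ell_i(y)$. We call these zeros *nodes*, and we will arrange for many types to share few nodes.

### B. Example

Take $q=2$ and
$$\mathbf k_{ab}=(100+a-b,\ 1+ab),\qquad a\in\{-3,-2,2,3\},\quad b\in\{7,12,17,22\}.$$
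These vectors lie within $45^\circ$ of the first axis, so their products are positive. The sign of $a$ divides them into two communities. With $Q=y^2+100y+1$ and $\mathbf w=(y,1)/Q$, we have
$$\ell_{ab}=\frac{(y-a)(y+b)}Q,\qquad \frac{a+b}{\ell_{ab}}=Q\Bigl[\frac1{y-a}-\frac1{y+b}\Bigr].$$
Write $p_{ab}=(a+b)r_{ab}/6600$. Taking residues turns (4) into
$$\sum_br_{ab}\,[100-(1+a^2)b]=0,\qquad \sum_ar_{ab}\,[100+(1+b^2)a]=0,$$
for every $a$ and every $b$ respectively. With rows indexed by $a$ and columns by $b$, two solutions of total weight one are
$$r=\begin{pmatrix}122&24&18&16\\3&12&13&87\\3&10&21&91\\22&12&6&0\end{pmatrix},\qquad r'=\begin{pmatrix}124&18&24&14\\0&21&4&90\\6&1&30&88\\20&18&0&2\end{pmatrix}.$$

Their difference is the outer product of $(2,-3,3,-2)$ and $(1,-3,3,-1)$, which annihilate quadratics in $a$ and in $b$ respectively. Since $\Phi(\mathbf k_{ab})$ has degree at most two in each variable, (5) holds. The two models, and all weights between them, are isospectral.

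Their degree distributions differ. Equation (4) at large $y$ shows that $\bar{\mathbf k}$ lies along the first axis, so degrees are proportional to $100+a-b$. The value 95 is twice as common in the second model as in the first.

### C. Families of arbitrary rank

**Theorem 1.** *Let $q\ge2$, let $t\ge4$ be even, and put $K=t^q$ and $R=\frac12q^2(q+1)t$. There are $K$ vectors in $\mathbb R^q$ with positive components, and a polytope of weights of dimension at least $K-R$, whose members are isospectral models of rank $q$ with pairwise different degree distributions. One member has $K$ different degrees, each of weight at most $2/K$, and one has at most $R$ types.*

The degree distributions of these two members are at total variation distance at least $1-2R/K$, which tends to one as $t$ grows.

For the proof, choose distinct $\gamma_2,\dots,\gamma_q>1$ with $\sum_r(\gamma_r-1)<1/q$. In this subsection $r$ and $j$ run from 2 to $q$. For small $\eta\ne0$ we use the curve
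$$\mathbf w(y)=\frac1y\Bigl(1,\frac\eta{y-\gamma_2},\dots,\frac\eta{y-\gamma_q}\Bigr).$$

*The types.* Choose a set $T_1$ of $t$ numbers close to 1. Let $\mu_r$ and $\sigma_r^2>0$ be the mean and variance over $a\in T_1$ of
$$\phi_r(a)=\frac a{\gamma_r-a}.$$
Choose a set $T_r=-T_r$ of $t$ nonzero numbers whose squares are very close to $\mu_r$ and have mean exactly $\mu_r$. We can arrange that the sums $\tau_2+\dots+\tau_q$, with $\tau_r\in T_r$, are all different. Indeed, the positive elements of the $T_r$ range over an open subset of a product of spheres of positive dimension, and finitely many hyperplanes cannot cover such a set.

To each point $(a,\tau_2,\dots,\tau_q)$ of $T_1\times\dots\times T_q$ assign the vector $\mathbf k=(\kappa,\theta_2,\dots,\theta_q)$, where
$$\kappa=a+\eta\sum_r\tau_r,\qquad \theta_r=\tau_r(\gamma_r-a)\prod_{j\ne r}\Bigl(1-\frac{\eta\tau_j}{\gamma_r-\gamma_j}\Bigr).$$
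Comparing residues and the expansions at infinity gives
$$f(y):=y\,\ell(y)=y-\kappa-\sum_r\frac{\eta\theta_r}{y-\gamma_r}=(y-a)\prod_r\frac{y-\gamma_r-\eta\tau_r}{y-\gamma_r}.$$
The $t^q$ types thus share only $qt$ nodes, the numbers $a$ and $\gamma_r+\eta\tau_r$.

For small $\eta\neq0$ these nodes are distinct, the vectors span $\mathbb R^q$, and the $K$ values of $\kappa$ are different. Also $\kappa$ is close to 1 and $\theta_r^2$ is close to $\gamma_r-1$, so $\sum_r\theta_r^2<\kappa^2/q$. Rotating the first axis to the direction $(1,\dots,1)$ therefore makes every component positive.

*The equations for the weights.* Condition (4) says that
$$\Psi_r(y)=\sum_{\text{types}}\frac p{f(y)}\Bigl(\theta_r-\frac{\eta\kappa}{y-\gamma_r}\Bigr)\equiv0$$
for each $r$. Whatever the weights, $\Psi_r$ has at most simple poles at the nodes and no other poles. It vanishes at infinity and at the $q-2$ points $\gamma_j$ with $j\ne r$. Such functions form a space of dimension $qt-q+2$. The linear system for the weights therefore has rank at most
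$$(q-1)(qt-q+2). \tag{6}$$

Write the system with one row for each $r$ and each node, stating that the residue of $\Psi_r$ vanishes there. Divide the rows belonging to the nodes $\gamma_j+\eta\tau_j$ by $\eta$. The matrix then extends continuously to $\eta=0$. A type that does not use a node has coefficient zero, and a type that uses it has the following limiting coefficient.

| Node | Coefficient in the row for $\Psi_r$ |
|---|---|
| $a$ | $\tau_r(\gamma_r-a)$ |
| $\gamma_r+\eta\tau_r$ | $\tau_r^2-\phi_r(a)$ |
| $\gamma_j+\eta\tau_j$, $j\ne r$ | $\tau_j\tau_r(\gamma_r-a)/(\gamma_j-a)$ |

The limiting system has the solution
$$p^0=\frac1K\prod_r\Bigl[1+\frac{(\phi_r(a)-\mu_r)(\tau_r^2-\mu_r)}{\sigma_r^2}\Bigr].$$
Rows of the first and third kinds vanish because their coefficients are odd in $\tau_r$. For the second kind, each factor with $j\ne r$ averages to one over $\tau_j$. Averaging over $a$ then leaves $(\tau_r^2-\mu_r)-(\tau_r^2-\mu_r)=0$. The weights $p^0$ sum to one, and they lie strictly between $0$ and $2/K$ if the $\tau_r^2$ are close enough to $\mu_r$.

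*Persistence of the solution.* We now show that the rank does not drop at $\eta=0$. After absorbing nonzero factors, a linear relation among the limiting rows is an identity on the grid of the form
$$\sum_ru_r(a)\tau_r+\sum_rv_r(\tau_r)\,[\tau_r^2-\phi_r(a)]+\sum_{j\ne r}v_{jr}(\tau_j)\,\tau_r\frac{\gamma_r-a}{\gamma_j-a}=0 .$$
Take a finite difference in both $\tau_j$ and $\tau_r$. This leaves
$$\lambda\,\Delta v_{jr}\,\Delta\tau_r+\lambda^{-1}\Delta v_{rj}\,\Delta\tau_j=0,\qquad \lambda=\frac{\gamma_r-a}{\gamma_j-a}.$$
Since $\lambda$ is positive and varies with $a$, every $v_{jr}$ is constant.

Suppose these $(q-1)(q-2)$ constants vanish. Then $v_r(\tau)[\tau^2-\phi_r(a)]$ is affine in $\tau\in T_r$ for each $a$. Subtracting at two values of $a$ shows that $v_r$ is affine. The product is then a polynomial of degree at most three that agrees with an affine function at four points, which forces $v_r=0$. It follows that all $u_r=0$ too.

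The relations among the $(q-1)qt$ rows thus have dimension at most $(q-1)(q-2)$, so the limiting rank is at least (6). By lower semicontinuity the rank is constant near $\eta=0$, and the orthogonal projection onto the kernel is continuous there. Projecting $p^0$ and normalizing gives, for small $\eta\ne0$, weights $p$ strictly between $0$ and $2/K$ that satisfy (4). At large $y$, Eq. (4) puts $\bar{\mathbf k}$ along the first axis. The degrees are therefore proportional to $\kappa$, and so are all different.

*The family.* Condition (5) holds if the residues of $\sum(p'-p)\Phi(\mathbf k)/f(y)$ vanish, since this function is zero at infinity. The vectors using a node $y_0$ lie in the affine hyperplane $\mathbf k\cdot\mathbf w(y_0)=1$, on which polynomials of degree at most two form a space of dimension $q(q+1)/2$. Hence (5) amounts to at most $R$ linear equations.

Their nonnegative solutions form a polytope containing the positive point $p$, so its dimension is at least $K-R$. Its members share $\sum p_i\mathbf k_i\mathbf k_i^T$, and hence have rank $q$. They put different weights on the same distinct degrees. Finally, a face of dimension $e$ uses at most $e+R$ types, so a vertex uses at most $R$. This proves Theorem 1. ∎

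For a large $K$ not of the form $t^q$, take the least even $t$ with $t^q\ge K$ and a face of dimension $K-R$. This gives a family of dimension $K-O(K^{1/q})$ with at most $K$ types.

### D. The curve defined by the band

To bound such families we return to an arbitrary model. The series $\mathbf w(s)$ is algebraic, being a nondegenerate solution of rational equations. Let $C$ be the compact Riemann surface with function field $\mathbb C(s,\mathbf w)$, and let $o\in C$ be the point at which the series is centered. Equations like (2) also describe central paths in quadratic programming [12], and the first step below parallels Varchenko's reality theorem for critical points [13].

1. *Where $s<0$, the vector $\mathbf w$ is real.* Away from finitely many points, the imaginary part of (2) gives
$$|\operatorname{Im}\mathbf w|^2=s\sum_ip_i\frac{(\mathbf k_i\cdot\operatorname{Im}\mathbf w)^2}{|\ell_i|^2}\le0 .$$

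2. *The poles of $\mathbf w$ lie over $s=\infty$.* At a point with finite $s$, let $E$ be the real span of the $\mathbf k_i$ for which $\ell_i$ vanishes. The projection of $\mathbf w$ onto $E$ is regular, because $\mathbf k_i\cdot\mathbf w=1-\ell_i$. The projection onto $E^\perp$ is regular by (2).

3. *The functions $s$ and $N$ generate the whole field.* The inclusion $\mathbb C(s,N)\subset\mathbb C(s,\mathbf w)$ defines a branched covering. It is unramified at $o$, where $s$ is a local coordinate. Any point $P$ with the same image as $o$ has $s=N=0$. Approaching $P$ through $s<0$ shows that $\mathbf w(P)$ is real, and hence zero. By uniqueness, $\mathbf w$ is given near $P$ by the original series, so $P=o$. The covering has degree one.

Let $D$ be the least effective divisor bounding the poles of all components of $\mathbf w$. Each pole can be approached through $s<0$, where $N$ is a sum of real squares. So $N$ has polar divisor exactly $2D$, and the band determines $C$, $o$, and $D$.

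The divisors $Z_i=\operatorname{div}\ell_i+D$ are effective and have degree $\deg D$. Equation (2) gives
$$\sum_ip_i\frac{d\ell_i}{\ell_i}=-\frac{dN}{2s}.$$
Taking residues, the band also determines the divisor with real coefficients
$$Z=\sum_ip_iZ_i. \tag{7}$$
Because the weights are positive, each $Z_i$ is supported on the support of $Z$. This leaves finitely many possibilities for $Z_i$, and $Z_i$ determines $\ell_i$ since $\ell_i(o)=1$.

*All models with a given band therefore draw their functions $\ell_i$ from one finite list.* Since $\ell_i=1-d_is+O(s^2)$, their degrees come from a finite list too.

### E. Maximum size of a family

**Theorem 2.** *Fix a band, and consider all models with that band, rank at most $q$, and at most $K$ types. Their degree distributions lie in a finite union of polytopes of dimension at most*
$$K-(q!\,K)^{1/q}+q-1 .$$

The vectors as well as the weights may vary here, and nothing is assumed about the outliers.

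Suppose such a model uses $K'\le K$ distinct functions $\ell^{(j)}$ from the list, with total weights $P_j$. By (3),
$$\sum_jP_j/\ell^{(j)}=1+N/s .$$
If the span $W$ of the functions $1/\ell^{(j)}$ has dimension $m$, the nonnegative solutions form a polytope of dimension at most $K'-m$. The degree distribution is a linear image of $(P_j)$, and only finitely many sets of functions occur. It remains to bound $m$.

Let $V$ be the span of 1 and the components of $\mathbf w$. Consider the pairs $([\ell],[f])\in\mathbb P(V)\times\mathbb P(W)$ for which $\ell f$ is constant. They form a linear section of the Segre variety. This section is finite: the poles of $\ell$ are bounded by $D$, and its zeros lie among the finitely many poles of functions in $W$, so $\ell$ has finitely many possible divisors.

A finite linear section of a projective variety has no more points than the degree of the variety [14, Example 8.4.2]. The Segre variety $\mathbb P^q\times\mathbb P^{m-1}$ has degree $\binom{m+q-1}q$, and our section contains the $K'$ pairs $([\ell^{(j)}],[1/\ell^{(j)}])$. Hence
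$$K'\le\binom{m+q-1}q .$$

Let $m(K)$ be the least $m$ for which this binomial coefficient is at least $K$. Then $K-m(K)$ is nondecreasing, and $m(K)\ge(q!K)^{1/q}-q+1$. This proves Theorem 2. ∎

### F. Identifiability of communities

Call one model a *balanced refinement* of another if, after an orthogonal transformation, its vectors have the form $(\mathbf k_i,\boldsymbol\theta)$, where those beginning with $\mathbf k_i$ have total weight $p_i$ and their $\boldsymbol\theta$ have weighted mean zero. Then $(\mathbf w,0)$ solves (2), so the band is unchanged. The vectors $(\kappa,\pm\theta)$ of Ref. [3] are an example. Call a model *rigid* if every model with the same band, of any rank and any finite number of types, is a balanced refinement of it.

Let $H_i$ be the hyperplane $\mathbf k_i\cdot\mathbf w=1$. For $|I|\le q$, let $\mathbf v_I$ be the point of $\bigcap_{i\in I}H_i$ nearest the origin, with $\mathbf v_\emptyset=0$. The vectors are in *general position* if any $q$ of them are independent and no $\mathbf v_I$ lies on an $H_j$ with $j\notin I$. Almost all choices have this property. It implies that $\mathbf v_I=\sum_{i\in I}x_i\mathbf k_i$ with every $x_i\ne0$.

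**Theorem 3.** *Every model of rank one is rigid. For $q\ge2$ and vectors in general position, the model is rigid for almost all weights.*

We mark a competing model with tildes. By Sec. III D, the components of $\tilde{\mathbf w}$ are functions on $C$ that vanish at $o$ and have poles bounded by $D$.

*Rank one.* Here $C$ is the $w$-sphere and $D$ is the point $w=\infty$. Thus $\tilde{\mathbf w}=w\mathbf e$ for a real vector $\mathbf e$, and $\tilde N=N$ gives $|\mathbf e|=1$. After rotation, Eq. (2) for the two models reads
$$\sum_j\tilde p_j\frac{(\boldsymbol\kappa_j,\boldsymbol\theta_j)}{1-\boldsymbol\kappa_j\cdot\mathbf w}=\sum_ip_i\frac{(\mathbf k_i,0)}{1-\mathbf k_i\cdot\mathbf w}, \tag{8}$$
where $\tilde{\mathbf k}_j=(\boldsymbol\kappa_j,\boldsymbol\theta_j)$. Each $\boldsymbol\kappa_j$ is nonzero because degrees are positive. Comparing poles proves rigidity.

*The curve for general weights.* Let $q\ge2$. In this step and the next, the products $\mathbf k_i\cdot\mathbf k_j$ may have any sign. Take weights with $\bar{\mathbf k}\ne0$, homogenize $\ell_i=w_0-\mathbf k_i\cdot\mathbf w$, and consider the linear equations
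$$\sum_ix_i\mathbf k_i=s_0\mathbf w,\qquad x_i\ell_i=s_1p_i \tag{9}$$
in the $K+2$ unknowns $x_i,s_0,s_1$. Let $Y\subset\mathbb P^q$ be the scheme defined by the maximal minors of their $(K+q)\times(K+2)$ matrix.

At most $q$ of the $\ell_i$ vanish at any point, so $s_0=s_1=0$ forces $x=0$. Nonzero solutions with $s_1=0$ occur exactly at the points $\mathbf v_I$, and these points admit no solution with $s_1\ne0$. The kernel is therefore one-dimensional throughout $Y$. Locally, $Y$ is isomorphic to the solution scheme of (9) with $s_0=1$ or $s_1=1$.

At $\mathbf v_I$ set $w_0=s_0=1$ and eliminate $\mathbf w$. The Jacobian in $x$ is block triangular, with invertible blocks $\operatorname{diag}(\ell_i)_{i\notin I}$ and $(-x_i\,\mathbf k_i\cdot\mathbf k_j)_{i,j\in I}$. So $Y$ is smooth there, with local coordinate $s=s_1$.

Elsewhere the equations are $\sum_ip_i\mathbf k_i/\ell_i=s_0\mathbf w$. Their derivative in $p$ is surjective, so by generic smoothness they define a smooth curve for $p$ outside a proper algebraic set. Scaling $p$ only rescales $s_0$, so this holds for almost all normalized weights.

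For these weights $Y$ has the expected codimension $q-1$. An ideal of maximal minors of the expected codimension has a Cohen–Macaulay quotient [15]. For a projective curve, this implies that every section of $\mathcal O_Y(j)$ is the restriction of a form of degree $j$. The case $j=0$ shows that $Y$ is connected, so $Y=C$. The case $j=1$ shows that *every function with poles bounded by $D$ is affine in $\mathbf w$.*

The curve meets $H_i$ exactly at the $\mathbf v_I$ with $i\in I$. It does so transversally, since $\ell_i=sp_i/x_i$ there. Its degree is thus
$$\delta(K,q)=\sum_{j=0}^{q-1}\binom{K-1}j .$$
It contains the origin and the points $\mathbf v_{\{i\}}=\mathbf k_i/|\mathbf k_i|^2$, so it lies in no hyperplane. Consequently no hyperplane contains more than $\delta(K,q)$ of the $\mathbf v_I$. This last statement is also trivially true for $q=1$.

*Hyperplanes attaining the bound.* Suppose a real hyperplane $H$ avoids the origin and contains $\delta(K,q)$ of the $\mathbf v_I$. We claim that it contains at least one point $\mathbf v_{\{i\}}$, and at least two unless it is one of the $H_i$.

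We use induction on $K$. The claim is clear if $q=1$ or $H=H_i$. Otherwise fix any index $b$. The points $\mathbf v_I$ with $b\in I$ are the corresponding points for the arrangement induced on $H_b$, with origin $\mathbf v_{\{b\}}$. That arrangement is in general position, so $H$ contains at most $\delta(K-1,q-1)$ of them.

By Pascal's rule, $H$ contains at least $\delta(K-1,q)$ points with $b\notin I$. Apply the induction hypothesis in the span of the remaining vectors. (If $K=q$ the dimension drops, but then $\delta(K-1,q)=\delta(K-1,q-1)$.) We obtain $\mathbf v_{\{i\}}\in H$ for some $i\ne b$. Since $b$ was arbitrary, the claim follows.

*The competing model.* We now know that $\tilde{\mathbf w}=\mathbf B\mathbf w$ for a real matrix $\mathbf B$. Since $\tilde N=N$, the quadratic form $|\mathbf B\mathbf v|^2-|\mathbf v|^2$ vanishes at $\mathbf v_{\{i\}}$, $\mathbf v_{\{j\}}$, and $\mathbf v_{\{i,j\}}$. These give three different directions in the plane spanned by $\mathbf k_i$ and $\mathbf k_j$. The form vanishes on every such plane, hence identically. After an orthogonal transformation, $\tilde{\mathbf w}=(\mathbf w,0)$ and (8) holds.

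By (7), each hyperplane $\tilde H_j=\{\boldsymbol\kappa_j\cdot\mathbf w=1\}$ meets $C$ only at points $\mathbf v_I$. To see that these intersections are simple, approach $\mathbf v_I$ along a short arc with $s<0$ on which each $\tilde\ell_j$ has constant sign. Fix a point $\mathbf u$ of the arc. The competitor's Eq. (2) gives
$$s\sum_j\tilde p_j\frac{\tilde\ell_j(\mathbf u)}{\tilde\ell_j(\mathbf w)}=s+\mathbf w\cdot(\mathbf w-\mathbf u).$$
All terms on the left have the same sign, and the right side is bounded. Thus $s/\tilde\ell_j$ is bounded, and any zero is simple.

Each $\tilde H_j$ therefore contains $\delta(K,q)$ distinct points $\mathbf v_I$. Let $n_j$ of them have the form $\mathbf v_{\{i\}}$, so that $n_j\ge1$ by the claim. Adding the coefficients of all the $\mathbf v_{\{i\}}$ in (7) gives
$$\sum_j\tilde p_jn_j=\sum_ip_i=1 .$$
Hence every $n_j=1$, and every $\boldsymbol\kappa_j$ is one of the $\mathbf k_i$. Comparing the poles of (8) at $\mathbf v_{\{i\}}$ shows that the competitor is a balanced refinement. This proves Theorem 3. ∎

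## IV. Conclusions

We have determined how far the prescription of Ref. [3] can be inverted for models with finitely many types. For fixed rank $q\ge2$ and at most $K$ types, the degree distributions compatible with one limiting spectrum can form a family of dimension $K-\Theta(K^{1/q})$, and no larger. The order of the deficit is the same whether one observes the band alone or the outliers as well.

For typical parameters, by contrast, the band determines the model up to balanced refinement. It always does so in rank one, so balanced refinement is the only way for communities to leave the band of a finite-type configuration model unchanged.

Our statements concern limiting spectra on the scale $\sqrt c$, and corrections at finite degree may distinguish the networks. The degrees in Theorem 1, although distinct, lie in a narrow range. We have not determined the best constant multiplying $K^{1/q}$, and Theorems 2 and 3 do not address continuous distributions of the vectors.
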